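# MODEL VALIDATION IN PUBLIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cho and Kasa's (2015) model validation dynamics, a policymaker keeps a model until it fails a test, and the model with the largest rate function dominates. This paper asks what happens when a forward-looking public knows about the test, so that expecting a rejection can cause one. We compute small-gain survival exponents that are common to all rational expectations equilibria, including sunspot equilibria. We assume i.i.d. shocks and a test that confines coefficients to a small ball around a stable self-confirming equilibrium, where new models start. The public's expectation is scalar and shifts the mean score linearly, and its horizon is short relative to the policymaker's memory. Once this horizon passes an explicit threshold, rate functions no longer determine the dominant model. Barring ties, it is a weighted *median* of the models, ordered by the policies they recommend. If exactly one model's mean score is unaffected by expectations, that model is the median. In a Phillips Curve example, adding a model that is almost never used raises long-run inflation from zero to five percent.

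JEL Classification Numbers: C62, D84, E58

## 1. Introduction

Can a central bank test its model while the public is watching? Cho and Kasa (2015) describe a policymaker who updates a model, bases policy on it, and draws a replacement at random when it is rejected. Rejections are rare events, so the model that is hardest to reject is used almost always. That model is identified by its own large deviations rate function, and the probabilities with which replacements are drawn are irrelevant.

In their framework the data depend on the current model and its coefficients, but not on the prospect that the model will be replaced. Yet a rejection is a change of policy regime, and wage setters and bond traders have good reason to forecast it. Their forecasts move the data on which the model is tested. This paper closes that loop, and asks which model then dominates.

### 1.1. A Motivating Example

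Give the wage setters in Sargent's (1999) economy a horizon longer than one period:

$$u_n=u^*-\theta(\pi_n-p_n)+v_{1,n},\qquad \pi_n=a_n+v_{2,n},\qquad p_n=(1-\delta)E_n\sum_{j\ge0}\delta^ja_{n+j}. \tag{1.1}$$

Here $u_n$ is unemployment, $\pi_n$ is inflation, $a_n$ is the Bank's target, and $p_n$ is expected average inflation over the life of a contract. Sargent's case is $\delta=0$. As in his calibration, let $u^*=5$ and $\theta=1$, and let the shocks be independent Gaussians with standard deviations $\sigma_1=\sigma_2=0.3$.

Model $k$ asserts that $u_n=\gamma-k\pi_n+\text{error}$. The Bank estimates the intercept with a constant gain $\epsilon$. It rejects the model when the estimate strays $\rho$ residual standard deviations from its self-confirming value, and then draws a model uniformly from its class. The slopes $k=0,1,2$ are those of the vertical Phillips Curve and of the self-confirming Classical and Keynesian fits. They lead to inflation rates of 0, 5 and 10 percent.

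In the limit studied below, model $k$ lasts $\exp[(V_k+o(1))\rho^2/\epsilon]$ periods on average. The exponents depend on the scaled horizon $H=\epsilon/(\rho(1-\delta))$ as follows.

| Model class | $V_0$ | $V_1$ | $V_2$ |
|---|---|---|---|
| $\{0,1\}$ | $\left(1-\frac{\min(2.5H,\,0.3)}{0.3\sqrt2}\right)^2$ | $\frac12\left(1-\frac{2.5H}{0.3}\right)_+^2$ | |
| $\{0,1,2\}$ | $\left(1-\frac{5H}{0.3\sqrt2}\right)_+^2$ | $\frac12$ | $V_0/5$ |

With two models, the vertical curve dominates for every $H$. Now add the Keynesian model. It is never dominant, and when $H=0$ it changes nothing. But once $H>0.06(\sqrt2-1)\approx0.025$, the Classical model takes over, and long-run inflation is five percent.

### 1.2. Lessons

The first lesson is that a model's durability depends on its rivals. The Keynesian model raises the inflation that the public expects to follow a rejection. Anticipating a rejection then disturbs the data more, and the vertical curve becomes easier to overturn.

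The second lesson is that such attacks are unavoidable. Without shocks, any model could last forever, since nobody need expect otherwise. With shocks, we show that in the limit an attack occurs whenever it would be large enough to trigger a rejection. This holds in every equilibrium.

The third lesson concerns who is left standing. The test allows each model a fixed amount of cumulative forecast error. A model that is twice as far from the policy expected after it uses up this allowance about twice as fast. The pull of a short-lived model on expectations therefore does not depend on how extreme it is. Each such model in effect casts a vote, up or down, and the survivor is the median (Theorem 4.4).

Section 2 discusses the modeling choices, and Section 3 states them formally. Section 4 derives the results, and Section 5 returns to the Phillips Curve. Sections 6 and 7 discuss earlier work and open questions. The longer proofs are in the appendices.

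## 2. Overview

### 2.1. Why Should a Rare Event Matter?

One might reason that an exponentially rare rejection has an exponentially small effect on expectations. The reasoning is circular. Right next to the test threshold, a few shocks can produce a rejection, so the public must give it some weight. On one side of the acceptance region, this pushes the coefficients toward the threshold. Rejection then becomes likely from slightly farther away, and so on. The problem is to find where this argument stops.

### 2.2. Specification Testing

Cho and Kasa introduce a Lagrange Multiplier statistic, but for applications they suggest treating a rejection as an escape of the coefficients from a neighborhood of the self-confirming equilibrium (SCE). We adopt this version. The radius of the neighborhood shrinks with the gain, as slowly as one likes, and remains large relative to ordinary estimation error.

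### 2.3. Experimentation

Cho and Kasa use a declining threshold to let a new model settle at its SCE. We instead start it there, and test it at once. This choice matters when the public looks ahead, so Section 4.6 also considers a grace period. Selection probabilities are constant.

## 3. A General Framework

There are $m\ge2$ models. The coefficients of model $i$ form a vector $\beta\in\mathbb R^{d_i}$, measured as a deviation from the SCE, in coordinates that make the acceptance region a Euclidean ball. The model recommends a scalar policy $a_i(\beta)$. Write $a_i^*=a_i(0)$, and suppose that $a_1^*<\dots<a_m^*$. Let $I$ be a compact interval containing these numbers in its interior.

At date $n$ the model in use is $s_n$, its coefficients are $\beta_n$, and policy is $a_n=a_{s_n}(\beta_n)$. The public's expectation $p_n\in I$ satisfies

$$p_n=(1-\delta)a_n+\delta E_np_{n+1},\qquad 0\le\delta<1. \tag{3.1}$$

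An i.i.d. random vector $W_{n+1}$ is then realized, and the coefficients are updated to

$$\tilde\beta_{n+1}=\beta_n+\epsilon\,G_{s_n}(\beta_n,p_n,W_{n+1}). \tag{3.2}$$

If $|\tilde\beta_{n+1}|<\rho$, the model is kept and $\beta_{n+1}=\tilde\beta_{n+1}$. If $|\tilde\beta_{n+1}|>\rho$, it is rejected. Equality may be resolved either way. After a rejection, model $j$ is drawn with probability $\phi_j>0$ and starts at $\beta=0$. Date 0 begins with such a draw. A *spell* runs from one draw to the next.

**Assumption 3.1.** *For $\beta$ near $0$ and $p\in I$, the function $a_i$ is twice continuously differentiable and $G_i$ is continuous. The function $G_i(\cdot,\cdot,w)$ is bounded by $L(w)$ and has Lipschitz constant $L(w)$, where $E\exp(\lambda_0L(W))<\infty$ for some $\lambda_0>0$.*

Products of Gaussian regressors and errors satisfy this moment condition. Let $g_i(\beta,p)=EG_i(\beta,p,W)$ be the mean score.

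**Assumption 3.2.** *We have $g_i(\beta,a_i(\beta))=-A_i\beta+o(|\beta|)$, where the eigenvalues of $A_i$ have positive real parts. The matrix $\Omega_i=\operatorname{var}G_i(0,a_i^*,W)$ is positive definite.*

Thus each SCE is locally stable when the public is myopic. Let $\Sigma_i$ solve $A_i\Sigma_i+\Sigma_iA_i'=\Omega_i$.

**Assumption 3.3.** *There is a vector $b_i$ such that $g_i(0,p)=(p-a_i^*)b_i$ for $p\in I$.*

This holds for least squares if $p$ enters the dependent variable linearly and does not affect the regressors. Call $\omega_i=1/|b_i|\in(0,\infty]$ the *tolerance* of model $i$.

**Assumption 3.4.** *There is a model $i^*$ such that $\omega_j<\infty$ for all $j\ne i^*$, and*

$$\Delta^*\equiv\frac1{\phi_{i^*}}\Big(\sum_{j>i^*}\phi_j\omega_j-\sum_{j<i^*}\phi_j\omega_j\Big)\quad\text{satisfies}\quad|\Delta^*|<\omega_{i^*}.$$

We call $i^*$ the *median model*. When all tolerances are finite, it is the median under the weights $\phi_j\omega_j$, and the assumption only excludes an exact even split. When exactly one tolerance is infinite, the assumption holds and $i^*$ is that model.

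**Definition 3.5.** *An equilibrium is a filtered probability space carrying adapted processes that obey the rules above. The shock $W_{n+1}$ must be independent of $\mathcal F_n$. The draw at $n+1$ must be independent of the information consisting of $\mathcal F_n$, $W_{n+1}$ and the test outcome.*

Expectations may therefore depend on the entire history, and on sunspots.

**Proposition 3.6.** *Under Assumption 3.1, an equilibrium exists for every $\epsilon>0$, every $\delta\in[0,1)$, and every sufficiently small $\rho>0$.*

*Proof.* See Appendix A. □

## 4. Analysis

Assumptions 3.1–3.3 are maintained from here on. We first study one model, taking as given bounds on what is expected to follow it. We then determine those expectations.

### 4.1. Time-Scale Separation

Define

$$h=1-\delta,\qquad \eta=\epsilon/\rho,\qquad H=\eta/h,\qquad M=\rho^2/\epsilon .$$

The public looks about $1/h$ periods ahead, and the test needs about $1/\eta$ periods to detect a bias of order one. The ratio of these two times is $H$. We take any sequence of parameters and equilibria along which

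$$\epsilon\to0,\qquad\rho\to0,\qquad \frac{M}{\log(1/\epsilon)}\to\infty,\qquad \frac{\epsilon}{h}\to0,\qquad H\to H^\circ\in[0,\infty]. \tag{4.1}$$

The fourth condition says that the public's horizon is short relative to the policymaker's memory, $1/\epsilon$. Note that $\rho H=\epsilon/h\to0$ and $\eta^2=\epsilon/M=o(\epsilon)$. All $O(\cdot)$ and $o(\cdot)$ terms below have deterministic bounds that are uniform over dates and histories.

While model $i$ is in use, put

$$x_n=\beta_n/\rho,\qquad z_n=H(p_n-a_i^*).$$

If the model survives at $n+1$, let $p^+=p_{n+1}$. If it is rejected, let $p^+$ be the conditional expectation of $p_{n+1}$ just before the draw. Put $x^+=\tilde\beta_{n+1}/\rho$ and $z^+=H(p^+-a_i^*)$. When we follow a spell to its rejection date $\tau$, these are the values assigned to $x_\tau$ and $z_\tau$. Equations (3.1) and (3.2) give

$$z_n=\delta E_nz^++O(\epsilon),\qquad E_n(x^+-x_n)=hz_nb_i+O(\epsilon),\qquad |x^+-x_n|\le\eta L(W_{n+1}). \tag{4.2}$$

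### 4.2. Attacks on a Model

Suppose there are constants $\underline P,\overline P\in I$, which may depend on $\epsilon$, such that

$$\underline P\le p^+\le\overline P\quad\text{at every rejection of model } i. \tag{4.3}$$

Write $\underline\Delta=H(\underline P-a_i^*)$ and $\overline\Delta=H(\overline P-a_i^*)$.

To see what to expect, let both equal $\Delta>0$. By (4.2), $z$ grows by about $hz$ per period while $x$ moves by about $hzb_i$. An attack that takes $z$ from near zero to $\Delta$ therefore takes $x$ to the *shadow estimate* $x+\Delta b_i$. The attack can be self-fulfilling only if the shadow estimate fails the test.

For $|x|<1$, define

$$Z_i(x,\Delta)=\Delta-\big(\text{the point of }\{t\in\mathbb R:|x+tb_i|\le1\}\text{ nearest to }\Delta\big).$$

This vanishes exactly when $|x+\Delta b_i|\le1$. Also let $B_i(\Delta)=1+\min(|\Delta|,\omega_i)$, which is bounded unless $b_i=0$.

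**Proposition 4.1.** *Assume (4.1) and (4.3), and fix $r<1$. At every date with $s_n=i$ and $|x_n|\le r$,*

$$Z_i(x_n,\underline\Delta)-o(1)B_i(\underline\Delta)\;\le\;z_n\;\le\;Z_i(x_n,\overline\Delta)+o(1)B_i(\overline\Delta).$$

*Proof.* See Appendix B. □

In the limit, then, expectations depart from current policy precisely when the shadow estimate fails the test. Sunspots can neither start an attack early nor postpone it.

### 4.3. Survival Times

A model must now keep both its estimate and its shadow estimate inside the ball. Accordingly, define

$$V_i(\Delta)=\inf\Big\{\tfrac12x'\Sigma_i^{-1}x:\ |x|\ge1\ \text{ or }\ |x+\Delta b_i|\ge1\Big\}, \tag{4.4}$$

with $V_i(\pm\infty)=0$ when $b_i\neq0$. Note that $V_i(\Delta)>0$ if and only if $|\Delta|<\omega_i$.

**Proposition 4.2.** *Assume (4.1) and (4.3). Suppose that $\underline\Delta$ and $\overline\Delta$ have a common limit $\Delta\in[-\infty,\infty]$, which is finite if $b_i=0$. Then the expected length of any spell of model $i$, given the history at its start, is $\exp[M(V_i(\Delta)+o(1))]$. For each small $\epsilon$, spell lengths have geometric tails, uniformly over histories.*

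*Proof.* See Appendix C. □

### 4.4. What the Public Expects

Let $[t]_j$ denote $t$ truncated to the interval $[-\omega_j,\omega_j]$, and set

$$\Psi_H(P)=\sum_{j=1}^m\phi_j\,\big[H(P-a_j^*)\big]_j .$$

The equation $\Psi_H(P)=0$ defines a version of Huber's (1964) robust estimate of location. Its root is the mean of the policies when $H$ is small, and approaches their weighted median as $H$ grows.

Under Assumption 3.4 the root is unique for each $H\in(0,\infty)$. The function $\Psi_H$ is continuous and nondecreasing, and it changes sign. If it vanished on an interval, every term would be truncated there. The weights $\phi_j\omega_j$ would then be finite and would split evenly between a lower and an upper group of models, which the assumption excludes.

Define limiting gaps $\Delta_1,\dots,\Delta_m$ as follows.

- If $H^\circ=0$, then $\Delta_i=0$.
- If $0<H^\circ<\infty$, then $\Delta_i=H^\circ(P^\circ-a_i^*)$, where $\Psi_{H^\circ}(P^\circ)=0$.
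- If $H^\circ=\infty$, then $\Delta_{i^*}=\Delta^*$, while $\Delta_i=+\infty$ for $i<i^*$ and $\Delta_i=-\infty$ for $i>i^*$.

**Proposition 4.3.** *Under Assumption 3.4 and (4.1), there are bounds $\underline P,\overline P$ satisfying (4.3) for all models, such that $H(\underline P-a_i^*)$ and $H(\overline P-a_i^*)$ both converge to $\Delta_i$ for each $i$.*

*Proof.* Let $\overline p_j$ be the smallest constant that almost surely bounds $p_n$ from above at every date on which model $j$ has just been drawn. Let $\underline p_j$ be the largest such lower bound. The draw is independent of the past, so (4.3) holds with $\overline P=\sum\phi_j\overline p_j$ and $\underline P=\sum\phi_j\underline p_j$.

Put $\overline\Delta_j=H(\overline P-a_j^*)$. Since $Z_j(0,\Delta)=\Delta-[\Delta]_j$, Proposition 4.1 gives

$$H(\overline p_j-a_j^*)\le\overline\Delta_j-[\overline\Delta_j]_j+o(1)\big(1+|[\overline\Delta_j]_j|\big).$$

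Multiply by $\phi_j$ and sum. The left side cancels the first term on the right. At most one tolerance is infinite, so we obtain $\Psi_H(\overline P)\le o(1)(1+|\Psi_H(\overline P)|)$. Hence $\limsup\Psi_H(\overline P)\le0$. Symmetrically, $\liminf\Psi_H(\underline P)\ge0$. Since $\underline P\le\overline P$ and $\Psi_H$ is nondecreasing, both values tend to zero.

If $H^\circ=0$, the claim is immediate. If $0<H^\circ<\infty$, it follows from continuity and uniqueness of the root. If $H^\circ=\infty$, then for each fixed $t$ and all large $H$,

$$\Psi_H(a_{i^*}^*+t/H)=\phi_{i^*}\big([t]_{i^*}-\Delta^*\big). \tag{4.5}$$

The right side is negative for $t<\Delta^*$ and positive for $t>\Delta^*$. By monotonicity, $H(\overline P-a_{i^*}^*)$ and $H(\underline P-a_{i^*}^*)$ converge to $\Delta^*$. The other gaps then diverge with the stated signs. □

### 4.5. Dominant Models

Define the threshold

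$$\bar H=\max_{j\ne i^*}\frac{\omega_j+|\Delta^*|}{|a_j^*-a_{i^*}^*|}.$$

**Theorem 4.4.** *Let Assumptions 3.1–3.4 hold, and take the limit (4.1) along any sequence of equilibria. Write $V_i=V_i(\Delta_i)$.*

1. *Spells of model $i$ have expected length $\exp[M(V_i+o(1))]$. Almost surely, every limit point, as calendar time grows, of the fraction of time spent using model $i$ equals $\exp[-M(\max_jV_j-V_i+o(1))]$.*
2. *If $H^\circ=0$, then $V_i=1/(2\lambda_{\max}(\Sigma_i))$, which depends on neither the other models nor the selection probabilities.*
3. *If $\bar H\le H^\circ\le\infty$, then $V_{i^*}>0$, and $V_j=0$ for every $j\neq i^*$. The share of time spent using the median model tends to one, whatever the matrices $A_j$ and $\Omega_j$.*

*Proof.* Propositions 4.2 and 4.3 give the expected lengths. Now fix $\epsilon$. Let $T_{l,i}$ be the length of spell $l$ if it uses model $i$, and zero otherwise. Given the information just before draw $l$, its mean is $\phi_i\exp[M(V_i+o(1))]$. Its second moment is bounded uniformly in $l$.

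By the strong law for martingale differences, every limit point of $N^{-1}\sum_{l\le N}T_{l,i}$ is $\exp[M(V_i+o(1))]$. By Borel–Cantelli, $T_{N,i}/N\to0$, so an unfinished spell is negligible. Taking ratios proves (1).

Part (2) is (4.4) with $\Delta=0$.

For (3), first let $\bar H\le H^\circ<\infty$. At $P=a_{i^*}^*+\Delta^*/H^\circ$, the gap $H^\circ(P-a_j^*)$ is at least $\omega_j$ for $j<i^*$, and at most $-\omega_j$ for $j>i^*$. So (4.5) holds at $H=H^\circ$ and $t=\Delta^*$, and this $P$ is the root. Thus $|\Delta_{i^*}|<\omega_{i^*}$, while $|\Delta_j|\ge\omega_j$ for $j\ne i^*$. The same inequalities hold by definition when $H^\circ=\infty$. □

Part (2) is the small-radius form of Cho and Kasa's criterion. It covers every fixed $\delta$. Part (3) reverses the roles of their two ingredients. The rate functions drop out, while the selection probabilities, which their Corollary 4.11 finds irrelevant, help decide the outcome. If all tolerances are finite, any model becomes the median when it is drawn often enough.

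A model with $b_i=0$ is protected from this. Its mean score at the SCE is unaffected by the public's expectations, as happens when it accounts for them correctly.

**Corollary 4.5.** *Under Assumptions 3.1–3.3 and (4.1), suppose that exactly one model has $b_i=0$. If $H^\circ\ge\bar H$, that model is dominant, even if its rate function $V_i(0)$ is the smallest in the class.*

*Proof.* Assumption 3.4 holds with $i^*=i$. Apply Theorem 4.4(3). □

In this sense a forward-looking public enforces the Lucas (1976) critique on a policymaker whose test never looks for it.

### 4.6. Grace Periods

Suppose each new model is used for $N$ periods with $\beta=0$ before updating and testing begin. Let $\bar a=\sum\phi_ja_j^*$.

**Proposition 4.6.** *Assume (4.1) and $H\delta^N\to0$, and suppose that $b_i\ne0$ and $a_i^*\ne\bar a$ for all $i$. In any equilibrium, the tested part of a spell of model $i$ has expected length $\exp[M(V_i(H^\circ(\bar a-a_i^*))+o(1))]$. If $H^\circ\ge\max_i\omega_i/|\bar a-a_i^*|$, all these exponents are zero.*

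*Proof.* By (3.1), $p^+=\bar a+O(\delta^N)$ at every rejection. The proofs of Propositions 4.1 and 4.2 use only this bound and the dates at which the model is being tested. □

Protecting newcomers can therefore destroy the durability of every model. With immediate testing, the public discounts an extreme successor because it will not last. With a grace period, the public expects the mean policy, which may be far from every recommendation.

## 5. Applications

We return to (1.1), with $u^*,\theta>0$. The Bank minimizes $E(u_n^2+\pi_n^2)$ under its current model.

### 5.1. Importance of the Model Class

The model with fixed slope $k\ge0$ recommends $a=k\gamma/(1+k^2)$. Its forecast error is

$$u_n+k\pi_n-\gamma=u^*+\theta(p_n-a_n)+ka_n-\gamma+v_{1,n}+(k-\theta)v_{2,n}.$$

The SCE has $\gamma^*=(1+k^2)u^*$ and $a^*=ku^*$. The residual variance is $\varsigma_k^2=\sigma_1^2+(k-\theta)^2\sigma_2^2$. In the coordinate $\beta=(\gamma-\gamma^*)/\varsigma_k$ we have $A=1/(1+k^2)$, $\Omega=1$ and $\omega_k=\varsigma_k/\theta$. Hence

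$$V_k(\Delta)=\frac{(1-|\Delta|/\omega_k)_+^2}{1+k^2}.$$

In Section 1.1 the tolerances are $0.3\sqrt2$, $0.3$ and $0.3\sqrt2$. With all three models, symmetry gives $P^\circ=5$. With the first two, the equation $[\Delta_0]_0+[\Delta_0-5H]_1=0$ gives $\Delta_0=\min(2.5H,0.3)$. These values produce the table.

Within this family, a model's weight is proportional to its residual standard deviation. A poor fit helps, because it hides the effects of an attack.

### 5.2. An Estimated Phillips Curve

Cho and Kasa's opening example compares the vertical curve ($v$) with the Classical regression ($c$), $u_n=\gamma_0+\gamma_1\pi_n$. Hold the second moment matrix at its SCE value, and use the Wald coordinates

$$\beta=\sigma_1^{-1}\big(\gamma_0+\gamma_1\theta u^*-u^*,\ \ \sigma_2(\gamma_1+\theta)\big)'.$$

Then $\Omega_c$ is the identity, $b_c=(\theta/\sigma_1,0)'$, and $A_c$ is triangular with eigenvalues $1/(1+\theta^2)$ and $1$. Evaluating the Lyapunov equation at a left eigenvector gives $V_c(0)\le1/(1+\theta^2)<1=V_v(0)$. So the vertical curve dominates when the public is myopic, as they found.

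When $H^\circ\ge\bar H$, the Classical regression dominates if

$$\phi_c\,\sigma_1>\phi_v\sqrt{\sigma_1^2+\theta^2\sigma_2^2},$$

and the vertical curve dominates if the inequality is reversed. In Sargent's calibration the condition is $\phi_c/\phi_v>\sqrt2$.

Cho and Kasa draw models by a logit rule in forecast error variances. Evaluate this rule at the SCE variances, $0.09$ and $0.18$. The condition then holds when the choice intensity exceeds $(\log\sqrt2)/0.09\approx3.85$. Their value of 2 leads to zero inflation, while a value of 4 leads to five percent.

Finally, replace the vertical curve by the Natural Rate model $u_n=\gamma-\theta(\pi_n-p_n)+\text{error}$, again with a target of zero. This model has $b=0$. By Corollary 4.5 it dominates once $H^\circ\ge\bar H$, for any selection probabilities. Recommending the right policy need not make a model durable, but accounting for expectations does.

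## 6. Related Literature

The closest work is Cho and Kasa (2015), which builds on Sargent (1999) and Cho, Williams and Sargent (2002). Later work asks which misspecified models persist under Bayes factor comparisons (Ba (2026)) or under evolutionary pressure (Fudenberg and Lanzani (2023)). In none of these do the data respond to a forecast of the model switch itself. To our knowledge, the exponents in Theorem 4.4 and the selection of a median model are new.

Davig and Leeper (2008) study expectations when a policy rule switches at an endogenous threshold. Our shadow estimate adapts the shadow exchange rate of Flood and Garber (1984), which goes back to Krugman (1979). Obstfeld (1986) showed that currency attacks can be self-fulfilling.

The idea that small shocks can remove such indeterminacy by contagion is due to Frankel and Pauzner (2000) and Burdzy, Frankel and Pauzner (2001), who study binary choices with frictions. Delarue and Foguen Tchuendom (2020) use the viscous Burgers equation to obtain a small-noise selection in a one-dimensional, finite-horizon game with a given terminal condition. The logistic function in Appendix B is that equation's classical traveling wave. Our setting has a state of any dimension, non-Gaussian shocks, sunspots, and an endogenous value after rejection. We also need estimates that are fine enough to determine exponentially long lifetimes. Once those are in hand, the exit-time arguments follow Freidlin and Wentzell (1998).

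## 7. Concluding Remarks

When the public looks far enough ahead, passing a specification test becomes largely a matter of recommending a policy close to the one expected to follow. In our framework this selects the median model.

Several cases are not covered. These include the recursive Lagrange Multiplier statistic, lagged endogenous regressors, and new models that start away from their SCE. The Keynesian regression with an estimated slope violates Assumption 3.3, because expectations move its regressor. We also leave open the case in which the public's horizon is as long as the policymaker's memory. Finally, the results are limits. They imply neither uniqueness of equilibrium nor numerical accuracy at a given gain.

## Appendix A. Proof of Proposition 3.6

Take $\rho$ small enough that Assumption 3.1 applies, and $a_i(\beta)\in I$, for $|\beta|\le\rho$. For a large integer $K$, modify the economy in three ways:

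- End it at date $K$.
- Replace $W$ by a finitely valued $W^K$ that converges to $W$ in law.
- Reject with a probability that is continuous in $|\tilde\beta|$, equal to zero below $\rho-1/K$ and to one from $\rho$ on.

There are now finitely many histories of shocks, test outcomes and draws. Assign a value of $p$ in $I$ to each. This determines coefficients and transition probabilities continuously, if on histories of probability zero we project the coefficients onto the ball. Replace each value by the right side of (3.1), or by $a_K$ at the last date. This is a continuous map of a cube into itself, so it has a fixed point.

Hold the resulting processes constant after date $K$. Their laws are tight in the product topology, so we may take a weak limit as $K\to\infty$. The updating and testing rules hold in the limit, because they are closed conditions when equality may be resolved either way. The independence requirements and (3.1) can be written as equalities of expectations of bounded continuous functions of finite histories, so they also hold. The limit, with its natural filtration, is an equilibrium. □

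## Appendix B. Proof of Proposition 4.1

Fix model $i$ and drop the subscript. "At every date" means almost surely on $\{s_n=i\}$, for each $n$. We may pass to subsequences freely.

Reversing the signs of $a$, $p$ and $b$ preserves the assumptions, and reverses the signs of $z$, $\Delta$ and $Z$. It therefore suffices to prove the two lemmas below. In both, $\Delta=H(P-a^*)\ge0$ for some $P\in I$, which may depend on $\epsilon$. Put

$$t_R(x)=\inf\{t\ge0:|x+tb|\ge R\},$$

so that $Z(x,\Delta)=(\Delta-t_1(x))_+$.

**Lemma B.1.** *If $z^+\le\Delta$ at every rejection, then $z_n\le Z(x_n,\Delta)+o(1)B(\Delta)$ whenever $|x_n|\le r$.*

*Proof.* Fix a small $\gamma>0$. Let $w$ be the convolution of $(\Delta-(1-\gamma)t_{1-\gamma})_+$ with a smooth probability density supported in the ball of radius $\gamma$. Since $t_R(x)\le t_R(x+sb)+s$ for $s\ge0$, we have

$$w\ge0,\qquad w(x)=\Delta\ \text{ for }|x|\ge1,\qquad b\cdot\nabla w\le1-\gamma .$$

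The function being smoothed has oscillation at most $\min(\Delta,2\omega)$. So the first two derivatives of $w$ are bounded by $C_\gamma B(\Delta)$.

Let $\mu\ge0$ be the smallest constant such that $z_n\le w(x_n)+\mu$ at every date. Then $z^+\le w(x^+)+\mu$, whether or not there is a rejection. If $z_n\ge0$, Taylor's theorem and (4.2) give

$$z_n\le\delta\,(w(x_n)+\mu)+(1-\gamma)hz_n+C_\gamma B(\Delta)\epsilon .$$

Since $1-(1-\gamma)h=\delta+\gamma h$ and $w\ge0$, it follows that

$$(\delta+\gamma h)\,(z_n-w(x_n))\le\delta\mu+C_\gamma B(\Delta)\epsilon .$$

This inequality is trivially true if $z_n<0$. Taking the supremum gives $\mu\le C_\gamma B(\Delta)\epsilon/(\gamma h)=o(1)B(\Delta)$.

Finally, let $\gamma\to0$. Then $w(x)\to Z(x,\Delta)$ uniformly over $|x|\le r$ and $\Delta\ge0$. (If $b=0$, both functions vanish there.) □

**Lemma B.2.** *If $z^+\ge\Delta$ at every rejection, then $z_n\ge Z(x_n,\Delta)-o(1)$ whenever $|x_n|\le r$.*

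*Proof.* Choose $C_0$ with $|a_n-a^*|\le C_0\rho$, and put $U=z+C_0\rho H=z+o(1)$. By (3.1),

$$U_n\ge\delta E_nU^+. \tag{B.1}$$

Iterating shows that $U_n\ge0$. This proves the lemma if $b=0$ or $\Delta\to0$. So assume that $b\ne0$ and that $\Delta$ converges in $(0,\infty]$. Since $\Delta=O(H)$, the ratio $H$ is bounded away from zero, and $h=\eta/H\to0$.

For a unit vector $\nu$ with $\nu\cdot b>0$, define $\xi=(\nu\cdot x-1)/(\nu\cdot b)$. This is nonpositive on the unit ball. We will show that for each such $\nu$ and each small fixed $\alpha>0$,

$$U_n\ge\Delta+\xi_n-\alpha-o(1)\quad\text{at every date.} \tag{B.2}$$

This suffices. At a given $x$, the choice $\nu=x+t_1(x)b$ makes $\xi=-t_1(x)$. By compactness, finitely many choices of $\nu$ achieve this to any desired accuracy on $|x|\le r$.

Write $\xi^+-\xi_n=\eta Y$, where $Y=\nu\cdot G/(\nu\cdot b)$. With $\sigma^2=\nu'\Omega\nu/(\nu\cdot b)^2>0$, we have

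$$E_nY=U_n/H+O(\rho),\qquad E_nY^2=\sigma^2+O(U_n/H+\rho). \tag{B.3}$$

For fixed $c\le0$, let $\mathcal P(\alpha,c)$ be the statement that, for all small $\epsilon$, $U_n\ge\alpha$ at every date with $\xi_n>c$.

*Step 1. For small $\alpha$, chosen independently of $c$, $\mathcal P(\alpha,c)$ implies $\mathcal P(\alpha/2,\,c-\alpha/200)$.*

Take $\alpha<\lim\Delta$. Let $\ell(t)=1/(1+e^{-t})$ and $\kappa=\alpha/(H\sigma^2)$. For $0\le j\le J=\lfloor1/(16h)\rfloor$, define

$$w_j(\xi)=\alpha\,\ell\Big(\frac\kappa\eta\Big(\xi-c+\frac{\alpha hj}8\Big)-3\Big)-\alpha hj-\frac\alpha{16}.$$

We show by induction on $j$ that $U_n\ge w_j(\xi_n)$ at every date. For $j=0$ this holds because $w_0\le\alpha$ everywhere, and $\ell(-3)<1/16$ makes $w_0$ negative on $\xi\le c$.

Assume the claim for some $j<J$. At a rejection we have $U^+\ge\alpha\ge w_j$. So (B.1) gives $U_n\ge E_nw_j(\xi^+)-\alpha h$. Let $t$ be the argument of $\ell$ in $w_{j+1}(\xi_n)$, and let $D=U_n-w_{j+1}(\xi_n)$. Then

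$$D\ge\alpha E_n[\ell(t+y)-\ell(t)],\qquad y=\kappa\Big(Y-\frac\alpha{8H}\Big). \tag{B.4}$$

The logistic function satisfies $\ell''=(1-2\ell)\ell'$, $|\ell'''|\le\ell'$ and $\ell'(t+y)\le e^{|y|}\ell'(t)$. Hence, uniformly in $t$,

$$\ell(t+y)-\ell(t)=\ell'(t)\Big[y+\tfrac12(1-2\ell(t))y^2+O(|y|^3e^{|y|})\Big].$$

Suppose that $D<0$, so that $0\le U_n\le\alpha$. For small $\alpha$, (B.3) and Assumption 3.1 give

$$E_n[\ell(t+y)-\ell(t)]=\frac\kappa H\,\ell'(t)\Big[U_n-\frac\alpha8+\frac\alpha2\big(1-2\ell(t)\big)+O(\alpha^2)+o(1)\Big].$$

By the definition of $D$, we have $U_n\ge D+\alpha\ell(t)-\alpha/8$. The bracket is therefore at least $D+\alpha/4+O(\alpha^2)+o(1)$, which exceeds $D$ when $\alpha$ and $\epsilon$ are small. Then (B.4) gives $D\ge(\alpha\kappa\ell'(t)/H)D$. For small $\alpha$ the factor multiplying $D$ lies in $(0,1)$, which contradicts $D<0$. This completes the induction.

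Finally, $\alpha hJ/8\to\alpha/128$, and $\kappa/\eta\to\infty$ because $H\eta=\rho H/M\to0$. So eventually $w_J\ge\alpha/2$ on $\xi>c-\alpha/200$.

*Step 2. For each fixed $\gamma>0$, $\mathcal P(\alpha/2,c)$ implies that $U_n\ge\Delta+\xi_n-o(1)$ whenever $\xi_n>c+\gamma$.*

Start at such a date $n$, and put $N=\lceil4(|c|+\gamma)/(\alpha h)\rceil$. Let $\tau'$ be the first date at which the model is rejected, or $\xi\le c$, or $N$ periods have passed. Note that $M\eta=\rho$ and $\rho/H=Mh$. Before $\tau'$, (B.3) gives

$$E_ke^{-\rho Y}\le1-\frac{\rho\alpha}{2H}+C\rho^2\le e^{-\alpha Mh/4}.$$

So $\exp\{-M[\xi_k-\xi_n-\alpha h(k-n)/4]\}$, stopped at $\tau'$, is a supermartingale starting at one. If $\tau'$ is not a rejection date, its final value is at least $e^{M\gamma}$. This event therefore has probability at most $e^{-M\gamma}$. Since $\Delta=O(H)=O(\epsilon^{-1/2})$, we obtain

$$E_nU_{\tau'}\ge\Delta(1-e^{-M\gamma})=\Delta-o(1).$$

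By (4.2), the expected one-period change in $U-\xi$ is $h^2z_k/\delta+O(\epsilon)$. This is $o(h)$, because $hz_k=O(\eta)$. Summing over at most $N=O(1/h)$ periods gives

$$U_n-\xi_n=E_n(U_{\tau'}-\xi_{\tau'})+o(1).$$

Since $\xi_{\tau'-1}\le0$, the value $\xi_{\tau'}$ is at most the largest absolute increment. Hence $E_n\xi_{\tau'}\le C\eta\sqrt N=o(1)$, and the claim follows.

*Step 3. Iteration.*

Let $c_l=-l\alpha/400$. The statement $\mathcal P(\alpha,c_0)$ is vacuously true. By Steps 1 and 2, $\mathcal P(\alpha,c_l)$ implies that $U_n\ge\Delta+\xi_n-o(1)$ on $\xi_n>c_{l+1}$. This in turn implies $\mathcal P(\alpha,c_{l+1})$, provided that $\lim\Delta+c_{l+1}>\alpha$.

After finitely many steps we either cover the unit ball or reach a value $c$ with $\lim\Delta+c\le\alpha$. In the latter case, (B.2) holds on $\xi_n\le c$ because $U_n\ge0$. □

## Appendix C. Proof of Proposition 4.2

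Write $V=V(\Delta)$, $q(x)=\frac12x'\Sigma^{-1}x$ and $y_n=p_n-a_n$. Extend $a$ from a neighborhood of zero to a bounded function with two bounded continuous derivatives, and put $y^+=p^+-a(\tilde\beta_{n+1})$. By (3.1),

$$y_n=\delta E_n\big[y^++a(\tilde\beta_{n+1})-a(\beta_n)\big].$$

Since $|g(\beta_n,p_n)|\le C(\rho+|y_n|)$, Taylor's theorem gives

$$|y_n|\le\delta E_n|y^+|+C\epsilon(\rho+|y_n|). \tag{C.1}$$

At dates where $y_n=o(\rho)$, Assumptions 3.1 and 3.2 give

$$E_nG=-\rho Ax_n+o(\rho),\qquad E_nGG'=\Omega+o(1). \tag{C.2}$$

Proposition 4.1 determines $y_n$ only to within $o(1/H)$, which is too coarse for (C.2). Each half of the proof begins by sharpening it.

**Lower bound.** We may assume that $V>0$, so $\Delta$ is finite. Fix $0<v<v'<v''<V$, and let $K\subset K'\subset K''$ be the corresponding sublevel sets of $q$. They are compact subsets of $\{|x|<1,\ |x+\Delta b|<1\}$. By Proposition 4.1 there is a deterministic $\zeta$, with $\zeta H\to0$, such that $|y_n|\le\zeta$ whenever $x_n\in K''$.

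Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero on $K$ and to one off $K'$. Let $\mu\ge0$ be the smallest constant such that $|y_n|\le\zeta\chi(x_n)+\mu$ whenever $x_n\in K'$. The same inequality then holds on $K''$.

For $x_n\in K'$, Assumption 3.1 gives

$$\Pr\nolimits_n(x^+\notin K'')=o(\epsilon\rho),\qquad E_n\chi(x^+)\le\chi(x_n)+C(\eta|y_n|+\epsilon).$$

Substitute these into (C.1), and use $\epsilon=o(h)$, $\zeta\eta=o(h)$ and $\zeta\epsilon=o(h\rho)$. The result is

$$(1-h/2)\big(|y_n|-\zeta\chi(x_n)\big)\le\delta\mu+o(h\rho).$$

Taking the supremum gives $\mu=o(\rho)$. So (C.2) holds on $K$.

Next let $\tilde q=f\circ q$, where $f$ is smooth and nondecreasing, equals the identity on $[0,V]$, and is eventually constant. For $\vartheta\in(0,1)$, put $F=\exp(\vartheta M\tilde q)$. On $K$, the increment of $\log F$ is $\vartheta\rho\,x_n'\Sigma^{-1}G+O(\epsilon L^2)$, and its absolute value is at most $C\rho L$. By (C.2) and the Lyapunov equation,

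$$\frac{E_nF(x^+)}{F(x_n)}=1-\tfrac12\vartheta(1-\vartheta)\rho^2\,\big|\Omega^{1/2}\Sigma^{-1}x_n\big|^2+o(\rho^2).$$

Fix $\gamma>0$. For small $\epsilon$, the expected increment of $F$ on $K$ is nonpositive where $q\ge\gamma$, and is at most $e^{M\gamma}$ elsewhere.

Let $\tau'$ be the time taken to leave $K$, starting from $x=0$. Optional stopping gives $e^{\vartheta Mv}\le1+e^{M\gamma}E\tau'$. The spell lasts at least $\tau'$ periods. Letting $\gamma\to0$, $\vartheta\to1$ and $v\to V$ proves the lower bound.

**Upper bound.** By (C.1), $|y_n|\le(1-h/2)E_n|y^+|+C\epsilon\rho$. Iterating up to the rejection date $\tau$ gives

$$|y_n|\le CE_n(1-h/2)^{\tau-n}+o(\rho).$$

Call a date $n<\tau$ *calm* if $\Pr_n(\tau\le n+\epsilon^{-2})\le\epsilon$. At calm dates the last display gives $y_n=o(\rho)$. Hence (C.2) holds there, and $z_n=o(1)$.

Fix $\gamma>0$. Choose $x^\dagger$ with $q(x^\dagger)<V+\gamma$ such that either $|x^\dagger|>1$, or $|x^\dagger|<1<|x^\dagger+\Delta b|$. If $\Delta$ is infinite, take $x^\dagger=0$, which belongs to the second case. For small $\epsilon$, no calm date has $x_n$ in a certain fixed neighborhood $\mathcal O$ of $x^\dagger$. In the first case this is because $|x_n|\le1$. In the second, Proposition 4.1 keeps $|z_n|$ away from zero near $x^\dagger$.

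Condition on any date of the spell, and relabel it $0$. Let $\tau'\ge0$ be the first date that either equals $\tau$ or is not calm. Put $\Sigma_T=\int_0^Te^{-At}\Omega e^{-A't}dt$, which increases to $\Sigma$. Choose $T$ so large that

$$e^{-AT}x+\Sigma_T\Sigma^{-1}x^\dagger\in\mathcal O\quad\text{for all }|x|\le1. \tag{C.3}$$

Let $N=\lfloor T/\epsilon\rfloor$ and $\lambda_k=e^{-A'(T-\epsilon k)}\Sigma^{-1}x^\dagger$. Writing $G_{k+1}$ for the score realized at $k+1$, define a probability $Q$ by the density

$$\prod_{k<\tau'\wedge N}\frac{\exp(\rho\lambda_k\cdot G_{k+1})}{E_k\exp(\rho\lambda_k\cdot G_{k+1})}.$$

By (C.2), before $\tau'\wedge N$ the $Q$-conditional mean of $x_{k+1}-x_k$ is $\epsilon(-Ax_k+\Omega\lambda_k)+o(\epsilon)$. The martingale part has total variance $O(N\eta^2)=O(1/M)$. Doob's and Gronwall's inequalities now show that on $\{\tau'>N\}$, outside an event of $Q$-probability $o(1)$, the point $x_N$ is within $o(1)$ of the left side of (C.3) with $x=x_0$. But then $x_N\in\mathcal O$ at a calm date, which is impossible. Hence $Q(\tau'\le N)\to1$.

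The relative entropy $\mathcal R$ of $Q$ with respect to the original law satisfies

$$\mathcal R\le\sum_{k<N}\Big(\tfrac12\rho^2\lambda_k'\Omega\lambda_k+o(\rho^2)\Big)\le M\big(q(x^\dagger)+o(1)\big).$$

For any event $\mathcal E$, we have $Q(\mathcal E)\log(1/\Pr(\mathcal E))\le\mathcal R+\log2$. Therefore $\Pr(\tau'\le N)\ge e^{-M(V+2\gamma)}$ for small $\epsilon$.

By the definition of a calm date, it follows that from any date of the spell the model is rejected within $N+\epsilon^{-2}$ periods with conditional probability at least $\epsilon\,e^{-M(V+2\gamma)}$. This gives the geometric tails. Since $\log(1/\epsilon)=o(M)$, it also bounds the expected length by $e^{M(V+3\gamma)}$. Letting $\gamma\to0$ completes the proof. □
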